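# Limits of lifting for a class of submodular utility functions with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifted submodular inequalities are the standard cuts for the set $P=\{(w,x)\in\mathbb R\times\{0,1\}^n: w\le f(a'x),\ b'x\le B\}$, where $f$ is strictly concave, increasing and differentiable. We ask how much any improvement of the lifting step can help in expected utility maximization, when cuts are globally valid and branching is arbitrary. For a family of cardinality-constrained instances, we find the exact exponential growth rate of the smallest branch-and-cut certificate under the lifting of Yu and Ahmed, under every lifting that ignores the constraint, and under every lifting that uses it. Even the last can need $2^{n-O(\sqrt n\log n)}$ nodes on a two-scenario instance that two other cuts solve at the root. For a random one-scenario knapsack model with exponential utility and risk tolerance $\lambda$ between a large constant and a small multiple of $\sqrt n$, the first two kinds of lifting need $2^{\Omega(n/\lambda)}$ nodes. This bound is tight, whereas gradient cuts need only $2^{O(\sqrt n)}$ nodes.

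*Keywords:* Submodularity, lifting, branch-and-cut, lower bounds, expected utility.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items with return vector $v_\omega\in\mathbb R^n_+$ in scenario $\omega$, which has probability $\pi_\omega>0$. Given a strictly concave, increasing, differentiable utility $f:\mathbb R\to\mathbb R$, the expected utility problem with a budget is

$$z^*=\max\Big\{\sum_\omega \pi_\omega f(v_\omega'x): x\in X\Big\},\qquad X=\{x\in\{0,1\}^n: b'x\le B\}. \tag{1}$$

The mixed-integer linear approach gives each scenario a variable $w_\omega$. It bounds this variable by inequalities valid for one of the sets

$$Q=\{(w,x)\in\mathbb R\times\{0,1\}^n: w\le f(a'x)\},\qquad P=\{(w,x)\in Q: x\in X\},$$

where $a=v_\omega$.

Nemhauser and Wolsey [9] formulate $Q$ by submodular inequalities, and Ahmed and Atamtürk [1] strengthen these by uplifting and downlifting. Yu and Ahmed [11] bring the constraint into the uplifting problem, which they relax twice: the knapsack becomes a cardinality constraint, and integrality is dropped. Shi, Prokopyev and Zeng [10] show that the exact lifting functions for $Q$ are subadditive, and they also treat disjoint cardinality constraints. Li, Wang, Chen and Dai [8] obtain further facets from a seed in one variable.

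These papers support their cuts by facet proofs or by experiments. We know of no bounds on the size of the resulting trees. The closest results concern linear knapsacks, for which branch-and-cut with lifted cover inequalities can need exponentially many nodes [6, 7]. Lower bounds for general disjunctions appear in [2, 4], and we borrow from that line of work the device of averaging the integer points in a leaf. Our upper bound for random instances counts solutions by their reduced costs, as in [3, 5].

We compare three families of cuts, defined in Section 2.1:

- $\mathcal Y$, the uplifted inequalities of [11];
- $\mathcal L_Q$, all uplifted and downlifted inequalities valid for $Q$;
- $\mathcal L_P$, which also contains every lifting that uses the constraint, whether exact or approximate, sequential or simultaneous.

For each $f$ and each $q\ge2$ we construct cardinality-constrained instances with $q$ classes of items. Their smallest certificate of optimality has size $2^{\kappa n+O(q\log n)}$, with $\kappa$ given below (Theorem 10). Here $H$ is the binary entropy function.

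| Cuts | $\kappa$ | $q=2$ | $q=3$ | $q=10$ |
|---|---|---|---|---|
| $\mathcal Y$ | $1$ | 1 | 1 | 1 |
| $\mathcal L_Q$ | $1-1/q$ | 0.5 | 0.667 | 0.9 |
| $\mathcal L_P$ | $1-1/q-H(1/q)/2$ | 0 | 0.208 | 0.666 |

Thus using the constraint in lifting, as proposed in [11], can turn an exponential certificate into a polynomial one. On these instances, however, no lifting achieves this with three classes, and the saving in the exponent vanishes as $q$ grows. This leads to a two-scenario instance that needs $2^{n-O(\sqrt n\log n)}$ nodes. Under variable branching, that bound survives the addition of all gradient cuts (Corollary 11).

Section 3 shows that the weakness of $\mathcal Y$ and $\mathcal L_Q$ also appears on random data, and determines how it depends on the risk tolerance. Throughout, cuts on $w$ are globally valid, and nodes are not discarded by symmetry or dominance arguments.

## 2 Lower bounds for lifted inequalities

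We identify subsets of $N$ with their incidence vectors and write $a(U)=\sum_{j\in U}a_j$. A *cut* is an inequality $w\le\ell(x)$ with $\ell(x)=c_0+c'x$. Its *slack* at $U$ is $\ell(U)-f(a(U))$. The cut is *valid at* $U$ if the slack is nonnegative, and *tight at* $U$ if the slack is zero. These terms apply to infeasible sets as well.

### 2.1 Lifted inequalities and certificates

A cut is *uplifted from* $S$ if it is tight at $S$ and at $S\setminus i$ for all $i\in S$. It is *downlifted from* $S$ if it is tight at $S$ and at $S\cup j$ for all $j\notin S$. These conditions say exactly that the cut restricts to the corresponding seed inequality of [1, 11]. The remaining coefficients are free.

The family $\mathcal L_Q$ consists of the uplifted and downlifted cuts valid for $Q$. The family $\mathcal L_P$ consists of $\mathcal L_Q$, all uplifted cuts valid for $P$, and all cuts valid for $P$ that are downlifted from a feasible set. For an infeasible set, the restriction of $P$ from which one would downlift is empty.

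For a cut uplifted from $S$, put

$$s=a(S),\qquad g(y)=f(s)-f(s-y).$$

The function $g$ is strictly convex, $g(0)=0$, and $c_i=g(a_i)$ for $i\in S$. Given a set $U$, write $R=S\setminus U$, $Z=U\setminus S$ and $D=a(R)-a(Z)$. The slack at $U$ is

$$g(D)-\sum_{i\in R}g(a_i)+c(Z). \tag{2}$$

*Complementing* replaces each set by its complement and $f(y)$ by $f(a(N)-y)$. It turns downlifted cuts into uplifted ones and preserves strict concavity.

The family $\mathcal Y$ consists of the uplifted cuts with $c_j=\gamma(a_j)$ for $j\notin S$, where

$$\gamma(z)=\max\Big\{\sum_{i\in S}g(a_i)y_i-g\Big(\sum_{i\in S}a_iy_i-z\Big):\ y\in[0,1]^S,\ \sum_{i\in S}y_i\ge|S|-k_0\Big\}. \tag{3}$$

The integer $k_0$ is specified in [11, Lemma 5]. We use only that $\gamma$ is concave, that $\gamma(0)\ge0$, and that the cut is valid for $P$ [11, Lemma 5 and Theorem 6].

A *certificate* for (1) with a family $\mathcal F$ consists of finitely many cuts from $\mathcal F$ for each scenario, together with a cover of $X$ by subsets called *leaves*. Every leaf $C$ must satisfy

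$$\max\{\pi'w:\ x\in\operatorname{conv}(C),\ (w,x)\text{ satisfies the cuts}\}\le z^*.$$

The *size* of a certificate is its number of leaves. A branch-and-cut run that bounds $w$ only by cuts from $\mathcal F$ yields a certificate: take the feasible points in each terminal node. Lower bounds on size therefore hold for any disjunctions on $x$, any separation routine, and any additional cuts in $x$ alone.

**Lemma 1.** *If a leaf contains optimal solutions, then in each scenario some cut of the certificate is tight at all of them.*

*Proof.* Let $\bar x$ be their average, and let $w_\omega$ be the least value at $\bar x$ of a cut for scenario $\omega$. By validity, $w_\omega$ is at least the average of $f(v_\omega(T))$ over these solutions $T$. The $\pi$-weighted sum of these averages is $z^*$, so equality holds in each scenario. The cut attaining $w_\omega$ has average slack zero. □

The next lemma is a strict form of the exchange argument in [11, Lemmas 1 and 3]. There it shows that the lifting problem is solved by a block of consecutive items. Here it limits the sets at which a cut can be tight.

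**Lemma 2.** *Let a cut uplifted from $S$ be tight at $T$ and valid at all sets of size $|T|$. Let $D=s-a(T)$.*

1. *No item of $S\setminus T$ has weight strictly between $D$ and the weight of an item of $S\cap T$.*
2. *At most one item of $S\setminus T$ has weight strictly between the least and greatest weights in $S\cap T$.*

Here and below, the weight of item $j$ is $a_j$.

*Proof.* Replacing $i\in S\cap T$ by $j\in S\setminus T$ changes (2) by

$$g(D+a_i-a_j)+g(a_j)-g(D)-g(a_i).$$

This is negative if $a_j$ is strictly between $D$ and $a_i$, which proves part 1.

By part 1, every item described in part 2 has weight $D$. If there are two, use them to replace a lightest item $i$ and a heaviest item $i'$ of $S\cap T$. The slack changes by $g(a_i+a_{i'}-D)+g(D)-g(a_i)-g(a_{i'})<0$, a contradiction. □

### 2.2 Counting tight points

Fix $q\ge2$ and an even integer $h\ge4q$. Let $n=qh$, $k=n/2$ and $L=nq$. Partition $N$ into classes $N_1,\dots,N_q$ of size $h$, and let $r_j$ be the class of item $j$. For the rest of Section 2,

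$$a_j=L+r_j,\qquad X=\{U:|U|\le k\}.$$

A set is *balanced* if it has $h/2$ items in every class. All balanced sets have the same weight $t$, and their number is between $2^n/(h+1)^q$ and $2^n$. Comparing any set $U$ with a balanced set gives

$$\big|a(U)-t-(|U|-k)L\big|\le qk=L/2. \tag{4}$$

**Lemma 3.** *Let a cut be tight at a balanced set $T$ and at a set $U$.*

1. *If it is valid at all sets of sizes $k$ and $|U|$, then no $i\in U\setminus T$ and $j\in T\setminus U$ have $a_i-a_j$ strictly between $0$ and $a(U)-t$. If also $|U|=k$, then $|a(U)-t|\le q-1$.*
2. *If it is valid for $P$, then $|U|\ge k-1$. If it is valid for $Q$, then also $|U|\le k+1$.*

*Proof.* Moving items between $U$ and $T$ preserves $\ell(U)+\ell(T)$. If both new weights lie strictly between the old ones, the sum of the values of $f$ increases. The cut is then violated at one of the new sets.

For part 1, exchange $i$ and $j$. When $|U|=k$ and $a(U)\ne t$, some such difference $a_i-a_j$ has the sign of $a(U)-t$, and its absolute value is at most $q-1$.

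For part 2, suppose the sizes differ by at least two. Then $|a(U)-t|\ge3L/2$ by (4), which exceeds every item weight. Move one item from the larger set to the smaller. □

**Lemma 4.** *A cut in $\mathcal Y$ is tight at no more than $(n+1)^3$ balanced sets.*

*Proof.* Suppose the cut is tight at some balanced set. Lemma 3, applied to $S$ and then to $S\setminus i$, gives $|S|\ge k$. The set $S$ meets two classes. Otherwise $q=2$ and $S$ is a class, so $|a(S)-t|=h/2$, contrary to Lemma 3.

Let $M=L+q$. If $k_0\le|S|-2$, then every $y$ in (3) has $a'y>M$, and so

$$\sum_i g(a_i)y_i\le \frac{g(M)}M\,a'y<g(a'y).$$

This contradicts $\gamma(0)\ge0$. Hence $k_0\ge|S|-1$. Putting $y_i=1/2$ on two items of different weights now shows that $\gamma(0)>0$.

Consider any set with $Z\ne\emptyset$, and put $z=a(Z)$. The objective of (3) at $y=R$ is at most $\gamma(z)$. For $R\neq\emptyset$ this holds because $y$ is feasible. For $R=\emptyset$ it follows from $-g(-z)\le g(a_i)-g(a_i-z)$. By concavity of $\gamma$, the slack is therefore at least

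$$\sum_{j\in Z}\gamma(a_j)-\gamma(z)\ge(|Z|-1)\gamma(0).$$

For $Z=\emptyset$ the slack is nonnegative by superadditivity of $g$. So the cut is valid for $Q$, and $|S|\le k+1$ by Lemma 3. A tight balanced set has $|Z|\le1$, and hence $|R|\le2$. □

**Lemma 5.** *A cut that is valid for $Q$ and tight at two sets differing in one item is tight at no more than $q2^h(n+1)^{3q}$ balanced sets.*

*Proof.* Let $T$ be tight and balanced. By Lemma 3, one of the two sets has size $k$ and weight within $q-1$ of $t$. The other, $U$, therefore has size $k\pm1$ and satisfies $|r(U)-r(T)|\le2q$.

By (4), $|a(U)-t|>q$. Part 1 of Lemma 3 then gives a class $\rho$ such that the classes of $U\setminus T$ lie weakly on one side of $\rho$, and those of $T\setminus U$ lie weakly on the other. The sizes of these two sets differ by one, so

$$\sum_{j\in U\triangle T}|r_j-\rho|\le|r(U)-r(T)|+\rho\le3q.$$

Thus $T$ differs from $U$ in at most $3q$ items outside $N_\rho$. □

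The next two lemmas do not use the monotonicity of $f$, so they also apply after complementing.

**Lemma 6.** *Let a cut be valid at all sets of size $k$ and uplifted from $S$, where $|S|\ge k-1$ and $|S|\ne k+1$. It is tight at no more than $q(k+1)2^{h+kH(1/q)}$ balanced sets.*

*Proof.* By (4), $D=s-t$ is below all item weights or above all of them. Let $T$ be tight and balanced. By Lemma 2 there is a class $\rho$ such that $T$ contains all items of $S$ in the classes on one side of $\rho$, and none on the other side. Which side is which depends only on $S$.

Fix $\rho$. For $r\ne\rho$, the number $d_r=h/2-|S\cap N_r|$ is nonnegative, and there are $\binom{h/2+d_r}{d_r}$ choices for $T\cap N_r$. Since $|S|\ge k-1$, we have $\sum_{r\ne\rho}d_r\le h/2+1$. Vandermonde's identity gives

$$\prod_{r\ne\rho}\binom{h/2+d_r}{d_r}\le\binom{k+1}{h/2+1}\le(k+1)2^{kH(1/q)}.$$

There are $q$ choices for $\rho$ and at most $2^h$ for $T\cap N_\rho$. □

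**Lemma 7.** *Let a cut be valid at all sets of size $k$ and uplifted from $S$, where $|S|=k+1$. It is tight at no more than $2^{2h}(n+1)^q$ balanced sets.*

*Proof.* The claim is trivial for $q=2$. Let $q\ge3$, and let $T$ be tight and balanced. We first show that $S$ reaches nearly to both extreme classes.

Put $e_r=|S\cap N_r|-h/2$, so that $\sum_re_r=1$. Lemma 3, applied to a set $S\setminus i$, gives

$$2-q\le\sum_r re_r\le2q-1. \tag{5}$$

This condition is unchanged if the order of the classes is reversed.

Classes outside the range of $S\cap T$ have $e_r\le0$. By part 2 of Lemma 2, the positive $e_r$ strictly inside that range sum to at most $1$. Hence all positive $e_r$ sum to at most $h+1$, and the negative ones sum to at least $-h$.

Suppose $S$ has at most one item in $N_{q-1}\cup N_q$. Then $e_{q-1}+e_q\le1-h$, and the other negative terms sum to at least $-1$. So

$$\sum_r re_r=(q-2)+\sum_r(r-q+2)e_r\le(q-2)+(1-h)+(q-3),$$

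contrary to (5). Thus $S$ has at least two items in $N_{q-1}\cup N_q$, and likewise in $N_1\cup N_2$.

Next suppose $S$ lies in two adjacent classes. Then $k+1\le2h$ forces $q=3$, and by symmetry we may take $S\subseteq N_1\cup N_2$. This gives $\sum_r re_r=2+e_3-e_1\le1-h/2$, again contrary to (5).

Let $u$ and $v$ be the lowest and highest classes meeting $S$. We have shown that $v-u\ge2$, $u\le2$ and $v\ge q-1$. Moreover, $S$ has at least two items of class $u$ if $u=2$, and at least two of class $v$ if $v=q-1$.

Let $\Lambda$ be the affine function agreeing with $\rho\mapsto g(L+\rho)$ at $u$ and $v$, and put $\delta(\rho)=\Lambda(\rho)-g(L+\rho)$. The function $\delta$ is strictly concave and has a maximum $\delta^*>0$. At integers strictly between $u$ and $v$, it is at least $\delta^*/q$.

Put $\varepsilon_j=c_j-\Lambda(r_j)$ for $j\notin S$. A set of size $k$ has $|R|=|Z|+1$, so its slack (2) equals

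$$\sum_{i\in R}\delta(r_i)+\sum_{j\in Z}\varepsilon_j-\delta\big(r(R)-r(Z)\big). \tag{6}$$

Take $Z=\{j\}$ and $R=\{i,i'\}$ with $r_i,r_{i'}\in\{u,v\}$. Validity gives $\varepsilon_j\ge\delta(r_i+r_{i'}-r_j)$. Choose the classes of $i,i'$ to be

- $u,v$ if $u\le r_j\le v$;
- $v,v$ if $r_j=v+1$;
- $u,u$ if $r_j=u-1$.

It follows that $\varepsilon_j\ge0$ always, and that $\varepsilon_j\ge\delta^*/q$ unless $r_j\in\{u,v\}$. By (6), a tight balanced set differs from $S$ in at most $q$ items outside $N_u\cup N_v$. □

### 2.3 Inequalities that attain the bounds

**Lemma 8.** *Some cut in $\mathcal L_Q$ is tight at $\binom h{h/2}$ or more balanced sets. Some cut in $\mathcal L_P$ is tight at $2^{h+kH(1/q)-O(q\log n)}$ or more balanced sets.*

*Proof.* For the first claim, uplift from a balanced set $S$. Put $M=L+q$. Give the items of $N_q\setminus S$ the coefficient $g(M)$. Give the other items outside $S$ coefficients so large that the cut is valid at every set containing one of them.

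For $Z\subseteq N_q$, the slack is $g(D)+|Z|g(M)-\sum_{i\in R}g(a_i)$. If $D\notin[0,M]$, this is nonnegative because $g(D)\ge Dg(M)/M$ and $g(a_i)\le a_ig(M)/M$. If $D\in[0,M]$, it is nonnegative because $(M,\dots,M,D)$ majorizes $(a_i)_{i\in R}$ after padding with zeros. The cut is tight at every balanced set that agrees with $S$ outside $N_q$.

For the second claim, choose nonnegative integers $d_2,\dots,d_q$, as equal as possible, with sum $h/2-3$. Let $A$ contain $h/2-d_r$ items of $N_r$ for each $r\ge2$, and fix $j_0\in A$. We uplift from the infeasible set

$$S=N_1\cup(A\setminus j_0),\qquad |S|=k+2.$$

Let $a_0=L+1$ and $\alpha=f'(t)$. By (4), $s-M>t$, so $g'\le\alpha$ on $[0,M]$. Put $\beta=\alpha a_0-g(a_0)\ge0$ and $p_j=\alpha a_j-\beta$. Then $g(a_j)\le p_j$, with equality on $N_1$. Let $\ell_0$ be the cut uplifted from $S$ with coefficients $p_j$ outside $S$.

Every balanced $T\supseteq A$ has $R\subseteq N_1$ and $|R|=|Z|+2$. Hence

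$$\ell_0(T)=f(s)-2g(a_0)+\alpha y,\qquad y=\sum_{j\in Z}(a_j-a_0)=t-s+2a_0\ge0.$$

The secant of $f$ through $s-a_0$ and $s$ has slope $\sigma=g(a_0)/a_0\le\alpha$ and lies above $f$ at $t$. So

$$\ell_0(T)\ge f(s)-\sigma(s-t)\ge f(t).$$

The difference $\ell_0(T)-f(t)$ is the same for all these $T$. Subtract it from the coefficient of $j_0$ to obtain a cut $\ell$ that is tight at all of them.

The coefficients of $\ell$ are at most $p_j$ on $A$ and equal to $p_j$ elsewhere. For $|U|\le k$ we therefore have

$$\ell(U)\ge\ell(T)+p(U)-p(T)=f(t)+\alpha(a(U)-t)+\beta(k-|U|)\ge f(a(U)).$$

Thus $\ell\in\mathcal L_P$. The number of balanced sets containing $A$ is $\binom h{h/2}\prod_{r\ge2}\binom{h/2+d_r}{d_r}$. Since $d_r=h/(2q-2)+O(1)$, Stirling's formula shows that each factor of the product has binary logarithm $kH(1/q)/(q-1)+O(\log n)$. □

Let $\tau(\mathcal F)$ be the largest number of balanced sets at which one cut of $\mathcal F$ is tight. Define

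$$\kappa(\mathcal Y)=1,\qquad\kappa(\mathcal L_Q)=1-\frac1q,\qquad\kappa(\mathcal L_P)=1-\frac1q-\frac12H\Big(\frac1q\Big).$$

**Proposition 9.** *For each of the three families, $\log_2\tau(\mathcal F)=(1-\kappa(\mathcal F))n+O(q\log n)$, with an absolute implied constant.*

*Proof.* The lower bounds are Lemma 8 and $\tau(\mathcal Y)\ge1$. The upper bound for $\mathcal Y$ is Lemma 4.

A cut in $\mathcal L_Q$ with seed $\emptyset$ or $N$ has no tight balanced set, by Lemma 3. Lemma 5 covers the other seeds.

Now take a cut in $\mathcal L_P\setminus\mathcal L_Q$ with a tight balanced set. If it is uplifted, then $|S|\ge k-1$ by Lemma 3. If it is downlifted, complementing gives an uplifted cut with a seed of size at least $k$, and preserves both the sets of size $k$ and the balanced sets. Apply Lemmas 6 and 7, noting that $kH(1/q)\ge h$. □

### 2.4 The size of branch-and-cut certificates

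We define an instance $I(q,h)$ of (1) with $q+1$ scenarios. Scenario $0$ has returns $a$, and scenario $r\ge1$ has as returns the incidence vector of $N_r$. The probabilities are proportional to

$$\pi_0=\epsilon,\qquad \pi_r=\frac{1-\epsilon f'(t)(L+r)}{f'(h/2)},$$

where $\epsilon>0$ is sufficiently small in terms of $f$, $q$ and $h$. A *gradient cut* is an inequality $w\le f(y)+f'(y)(a'x-y)$.

**Theorem 10.** *Let $q\ge2$, and let $h\ge4q$ be even. For $\mathcal F\in\{\mathcal Y,\mathcal L_Q,\mathcal L_P\}$, the smallest certificate for $I(q,h)$ with $\mathcal F$ has size $2^{\kappa(\mathcal F)n+O(q\log n)}$. One gradient cut per scenario gives a certificate of size one.*

*Proof.* Take the gradient cut at $t$ in scenario $0$ and at $h/2$ in the others. Their $\pi$-weighted sum is a constant plus $\sum_jx_j$, and all of them are tight at balanced sets. This proves the last claim and shows that balanced sets are optimal.

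By Lemma 1, a leaf contains at most $\tau(\mathcal F)$ balanced sets. Proposition 9 gives the lower bound.

For $\mathcal Y$, the upper bound follows by making each feasible set a leaf and using it as a seed.

For the other two families, include in scenario $r\geq1$ the secants of $f$ between consecutive integers in $[0,h]$, evaluated at $x(N_r)$. These cuts are in $\mathcal L_Q$. Include also one fixed cut of $\mathcal L_Q$ in scenario $0$.

Form one leaf for each unbalanced vector $(y_1,\dots,y_q)$ of class counts with sum at most $k$. We have $\sum_rf(y_r)<qf(h/2)$, so for small $\epsilon$ these leaves satisfy the required bound. There are at most $(h+1)^q$ of them.

It remains to cover the balanced sets. Let $W$ be their number, and take a cut attaining $\tau=\tau(\mathcal F)$. After a random permutation within each class, this cut is tight at a given balanced set with probability $\tau/W$. Since $We^{-n}<1$, some $\lceil nW/\tau\rceil$ permuted copies cover all balanced sets. Add these cuts, and use their collections of tight balanced sets as leaves. □

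**Corollary 11.** *For every $f$ and every $n=4q^2$ with $q\ge2$, there is an instance of (1) with two scenarios and the constraint $\sum_jx_j\le n/2$ such that:*

1. *one cut valid for $Q$ in each scenario gives a certificate of size one;*
2. *every certificate with $\mathcal L_P$ has size at least $2^{n-O(\sqrt n\log n)}$;*
3. *under variable branching, the same lower bound holds if the constraints $w_\omega\le f(v_\omega'x)$ are also imposed at every node.*

*Proof.* Take $h=4q$, $v_1=a$ and $v_{2j}=L+q+1-r_j$. Put $\alpha_1=f(t+1)-f(t)$ and $\alpha_2=f(t)-f(t-1)$. Choose the probabilities so that $\pi_1\alpha_1=\pi_2\alpha_2$. Then $\pi_1>\pi_2$.

The cuts $w_\omega\le f(t)+\alpha_\omega(v_\omega'x-t)$ are valid because $t$ and all returns are integers. Since $(v_1+v_2)'x\le2t$ on $\operatorname{conv}(X)$, they give $\pi'w\le f(t)$. This proves part 1 and shows that balanced sets are optimal. Part 2 follows from Lemma 1 and Proposition 9.

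For part 3, note that the second scenario is the first with its classes reversed. Suppose a terminal node contains more than $\max\{\tau(\mathcal L_P),2^h\}$ balanced sets, and let $\bar x$ be their average. Each of the finitely many lifted cuts in use exceeds $f(t)$ at $\bar x$.

The point $\bar x$ has fractional coordinates $i,j$ with $r_i<r_j$, since otherwise the balanced sets in the node would agree outside one class. Decrease $\bar x_i$ and increase $\bar x_j$ by the same small amount, and put $w_\omega=f(v_\omega'x)$. The point stays in the node's relaxation, and the lifted cuts remain satisfied. The objective increases from $z^*$ at the rate $(\pi_1-\pi_2)f'(t)(r_j-r_i)>0$. So the node cannot be terminal. □

*Remark.* The implementation in [11] combines $\mathcal Y$ with downlifted cuts from $\mathcal L_Q$, so the lower bound for $\mathcal L_Q$ applies to this combination. The single-phase inequalities of [8] are valid for $Q$ and tight at two sets differing in one item. By Lemma 5, adding them to $\mathcal L_Q$ or $\mathcal L_P$ changes neither Theorem 10 nor Corollary 11.

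## 3 Random instances

### 3.1 The model and its properties

The instances above have many optimal solutions and nearly equal weights. We now take one scenario with

$$f(y)=-e^{-y/\lambda},\qquad B=n/3,$$

where all $a_j$ and $b_j$ are independent and uniform on $[0,1]$. We assume $\lambda_0\le\lambda\le\sqrt n/\lambda_0$ for a sufficiently large absolute constant $\lambda_0$, and we take $n$ large. Let $A^*=\max\{a(T):T\in X\}$.

Let $\theta$ be the ratio $a_j/b_j$ of the critical item in the linear relaxation of this knapsack problem. Put $u_j=a_j-\theta b_j$ and $T^*=\{j:u_j>0\}$, with incidence vector $x^*$. Then $B-1<b(T^*)\le B$. For $x\in[0,1]^n$,

$$a'x=a(T^*)+\theta\big(b'x-b(T^*)\big)-\sum_j|u_j|\,|x_j-x_j^*|. \tag{7}$$

Two properties hold with probability tending to one, and we assume them below.

First, $\theta\in[0.45,0.55]$. This follows from the law of large numbers, since $\mathbb E[b_j\mathbf 1\{a_j>yb_j\}]=1/2-y/3$ for $0\le y\le1$.

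Second, consider the regions of area at least $n^{-2/3}$ cut from the unit square by at most four half-planes. The number of points $(a_j,b_j)$ in each such region is between half and twice its area times $n$. To see this, round the half-planes inward and outward to a grid of mesh $n^{-2}$, and apply Chernoff's bound and a union bound.

We next construct many nearly optimal sets. Let $\eta\le1/200$ be a positive constant to be chosen, and put $d=\lfloor\eta n/(60\lambda)\rfloor$. Among the items with

$$1/16\le a_j\le1/8,\qquad|u_j|\le\eta/\lambda,$$

choose a set $K^-$ of $d$ items with $u_j<0$ and a set $K^+$ of $3d$ items with $u_j>0$. This is possible because each of the two regions has area at least $\eta/(9\lambda)$. All these items have $b_j\in[0.1,0.3]$.

For $Y\subseteq K^-$, obtain $T_Y$ from $T^*\cup Y$ by deleting items of $K^+$, one at a time, until the set is feasible. This gives $2^d$ distinct feasible sets with $b(T_Y)>B-1$. By (7),

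$$a(T_Y)\ge A^*-2-4\eta d/\lambda. \tag{8}$$

### 3.2 Tree size

**Lemma 12.** *There is an absolute constant $c_1>0$, independent of $\eta$, with the following property. Let $\ell\in\mathcal Y\cup\mathcal L_Q$ have seed $S$, and let $T=T_Y$ differ from $S$ in at least $d/25$ items of $K^-$. Then $\ell(T)\ge f(a(T)+c_1d/\lambda)$.*

*Proof.* Put $E=c_1d/\lambda$. Divide $f$ and $\ell$ by $f'(s)$. If the cut is downlifted, complement, keeping the names $S$ and $T$ for the complemented sets. Then $g(y)=\lambda(e^{\pm y/\lambda}-1)$, with the upper sign for uplifting, and $1/(2\lambda)\le g''\le2/\lambda$ on $[-2,2]$.

For any $\sigma$, put $\delta(y)=\sigma y-g(y)$. As in (2), we must show that

$$\Psi:=\sum_{i\in R}\delta(a_i)+\sum_{j\in Z}(c_j-\sigma a_j)-\delta(D\mp E)\mp\sigma E\ \ge0. \tag{9}$$

Let $\mu_0=3/4$ for uplifting and $\mu_0=1/4$ for downlifting. In both cases $T$ contains $\Omega(n)$ items of weight at least $\mu_0$. For uplifting it contains all such items. For downlifting it contains all items with $1/4\le a_j<0.45b_j$.

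*Seeds with $a(S)<2$.* Take $\sigma=g'(0)$. We have $c_j\ge-g(-a_j)\ge\sigma a_j-1/\lambda$ for $j\notin S$. For $\mathcal L_Q$, the first inequality is validity at $S\cup j$. For $\mathcal Y$, it follows by inserting a maximizer for $\gamma(0)$ into (3) and using convexity of $g$.

Each term of the two sums in (9) is thus at least $-1/\lambda$. On the other hand, $D\mp E\le-\Omega(n)$, and $-\delta(y)\ge|y|/e$ for $y\le-\lambda$. So (9) holds when $\lambda_0$ is large.

*Coefficients for the other seeds.* Now let $a(S)\ge2$. Sort $S$ by decreasing weight, and let $S_0$ be the shortest prefix of weight at least $2$. Then $a(S_0)<3$. Let $\mu$ be the least weight in $S_0$, and take $\sigma=g(\mu)/\mu$. Note that $|\sigma|\le2$ and that $g(a_i)/a_i\ge\sigma$ on $S_0$. We claim that $c_j\ge\sigma a_j$ for $j\notin S$.

For $\mathcal Y$, a maximizer $y$ for $\gamma(0)\ge0$ has $a'y\le1$. Indeed, $g(a_i)\le g(1)a_i$, whereas $g(z)>g(1)z$ for $z>1$. We can therefore raise $y$ on $S_0$ so that $a'y$ grows by $a_j$. This gives $\gamma(a_j)\ge\gamma(0)+\sigma a_j$.

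For $\mathcal L_Q$, let $J$ be the shortest prefix of $S_0$ with $a(J)\ge a_j$. Let $i'$ be its last item, and put $z=a(J)-a_j\in[0,a_{i'})$. Validity at $(S\setminus J)\cup j$, together with $g(z)\le zg(a_{i'})/a_{i'}$, gives

$$c_j\ge\sum_{i\in J}g(a_i)-g(z)\ge\sigma a_j.$$

If $a_j\le\mu$, exchanging $j$ for the item of weight $\mu$ gives the stronger bound $c_j\ge\sigma a_j+\delta(\mu-a_j)$ for cuts in $\mathcal L_Q$.

*Estimating $\Psi$.* The function $\delta$ is concave and vanishes at $0$ and $\mu$. The bounds on $g''$ imply

$$\delta(y)\ge\frac{y(\mu-y)}{4\lambda}\ \text{ on }[0,\mu],\qquad\delta(y)\ge-\frac y\lambda\ \text{ on }[\mu,1],\qquad-\delta(y)\ge\frac{|y|-3}{4\lambda}\ \text{ on }\mathbb R.$$

Define

$$\Phi=|D|+\sum_i a_i(\mu-a_i)^+,$$

where the sum runs over $R$ for uplifting and over $R\cup Z$ for downlifting. Items of $R$ heavier than $\mu$ lie in $S_0$. Substituting in (9) therefore gives

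$$4\lambda\Psi\ge\Phi-15-9\lambda E.$$

Since $d\to\infty$, it suffices to show that $\Phi=\Omega(d)$ with an absolute constant. There are three cases.

1. *Uplifting with $\mu\ge\mu_0$.* Items outside $T$ weigh at most $0.55$. Hence $\Phi\ge|D|+a(R)/5\ge(a(R)+a(Z))/10\ge d/4000$.
2. *Downlifting with $\mu\ge\mu_0$.* Each item of $K^-$ in $R\cup Z$ contributes at least $1/128$. Hence $\Phi\ge d/3200$.
3. *$\mu<\mu_0$.* The set $S$ has at most $12$ items of weight at least $\mu_0$, so $a(Z)\ge c_2n$ for an absolute constant $c_2>0$. Either $|D|\ge c_2n/2$, and we are done, or $a(R)\ge c_2n/2$. At most $c_2n/4$ items have weights in $[\mu-c_2/8,\mu]$, and the heavier items of $R$ have total weight below $3$. So $\Phi\ge(c_2/8)(c_2n/4-3)$. □

**Theorem 13.** *There are absolute constants $c,C,\lambda_0>0$ such that, for $\lambda_0\le\lambda\le\sqrt n/\lambda_0$, the random instance has the following properties with probability tending to one.*

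1. *Every certificate with $\mathcal Y\cup\mathcal L_Q$ has size at least $2^{cn/\lambda}$.*
2. *Variable branching with $\mathcal Y$ can prove optimality with at most $2^{Cn/\lambda}$ nodes.*
3. *Variable branching with gradient cuts can prove optimality with at most $2^{C\sqrt n}$ nodes.*

*Proof.* For part 1, choose $\eta\le c_1/8$. Then choose $\lambda_0$ so large that $c_1d/(2\lambda)\ge3$, which is possible because $n/\lambda^2\ge\lambda_0^2$.

Fix a cut $\ell$. At most $2^{H(1/25)d}\le2^{d/4}$ of the sets $T_Y$ fail the hypothesis of Lemma 12. For all the others, Lemma 12 and (8) give $\ell(T_Y)\ge f(A^*+1)$. For the exceptions, validity and (8) give $\ell(T_Y)\ge e^{d/10}f(A^*)$.

Suppose a leaf contains at least $2^{d/2}$ of the sets $T_Y$, and let $\bar x$ be their average. Since $f(A^*)<0$, every cut satisfies

$$\ell(\bar x)\ge f(A^*)\big(e^{-1/\lambda}+2^{-d/4}e^{d/10}\big)>f(A^*).$$

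The last inequality holds because $d=\Omega(\sqrt n)$ and $1-e^{-1/\lambda}\ge1/(2\sqrt n)$. This contradicts the definition of a leaf. So there are at least $2^{d/2}$ leaves.

For part 2, take the cut of $\mathcal Y$ with seed $T^*$, scaled as in Lemma 12. We have $g(a_i)\ge a_i$ and

$$\gamma(a_j)\le g(1)a_j+\max_z\{g(1)z-g(z)\}\le a_j+2/\lambda.$$

By (7), every $x\in[0,1]^n$ with $b'x\le B$ satisfies

$$\ell(x)-f(s)\le1+\sum_j\Big(\frac2\lambda-|u_j|\Big)|x_j-x_j^*|\le\Gamma-\frac12\sum_j|u_j|\,|x_j-x^*_j|,$$

where $\Gamma=1+(2/\lambda)\,|\{j:|u_j|\le4/\lambda\}|=O(n/\lambda^2)$.

Branch on the variables in a fixed order. Let $F$ be the set of variables that a node fixes differently from $x^*$. The node can be pruned once $\sum_{j\in F}|u_j|\ge2\Gamma$. A feasible node with all variables fixed is closed by using its solution as a seed. The number of sets $F$ below the threshold is at most

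$$e^{2\lambda\Gamma}\prod_j\big(1+e^{-\lambda|u_j|}\big)\le\exp\Big(2\lambda\Gamma+\sum_je^{-\lambda|u_j|}\Big)=e^{O(n/\lambda)}. \tag{10}$$

Here we used that $O(ny)$ items have $|u_j|\le y$ whenever $y\ge n^{-1/2}$. Each $F$ corresponds to at most $n+1$ nodes, which proves part 2.

For part 3, the gradient cut at $a(T^*)$ satisfies the same estimate with $\Gamma=1$. Apply (10) with $\sqrt n$ in place of $\lambda$, and close each fully fixed node by its own gradient cut. □

*Remark.* With the gradient cut at $A^*$, nodes are pruned exactly as in the linear relaxation of the knapsack problem. For that relaxation, [3, Theorem 1] gives a polynomial tree, with a weaker probability guarantee than the one above.

## 4 Conclusion

We have bounded what can be gained by improving the lifting of submodular inequalities. On the instances $I(q,h)$, full use of the constraint lowers the exponent of the certificate size from $1-1/q$ to exactly $1-1/q-H(1/q)/2$. In the worst case, no lifting of the two standard seeds improves on complete enumeration by more than a factor $2^{O(\sqrt n\log n)}$. The obstacle lies in the seed: its coefficients are a strictly convex or strictly concave function of the item weights, and lifting cannot change them.

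These results are consistent with the gains reported in [11], where the budget does not grow with $n$. They do not cover cuts that are valid only within a node. We also leave open whether the lower bound of Theorem 13 extends to $\mathcal L_P$.
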